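# Short Proofs on the Computational Power of Neural Networks for Structures

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Sperduti (1997) showed that every frontier-to-root tree automaton is simulated by an Elman-style network, whereas cascade-correlation networks and neural trees fail on some automata. We give short, self-contained proofs of both statements. For the first, each transition is read as an integer and the weights are obtained by inverting one matrix. The same argument covers step and sigmoid units, and it needs no error analysis, because the state of the automaton is recovered exactly. For the second, one fixed-point argument shows that neither cascade-correlation networks nor neural trees compute parity.*

**Keywords**—Recursive neural networks, Tree automata, Interpolation, Cascade-correlation, Triangular maps.

## 1. INTRODUCTION

A finite automaton can be turned into a network of threshold units by assigning a logical gate to each transition (Minsky, 1967). This idea underlies the simulation of automata by Elman-style networks (Kremer, 1995) and is still in use (Svete & Cotterell, 2023). Sperduti (1997) carried it over to trees, proving that Elman-style networks simulate all frontier-to-root tree automata (FRAs). He also showed that cascade-correlation networks and neural trees (NTs) do not. The number of units required was later studied by Gori et al. (1999).

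A complete proof of the positive result along these lines has two stages. First the gates are wired, and one checks that only the correct gate fires. Then they are replaced by sigmoids, and one must show that the resulting errors stay small on trees of unbounded depth. Sperduti treats the second stage by an appeal to approximation. It is worked out by Carrasco and Forcada (2001), building on Šíma (1997) and Carrasco et al. (2000).

In this paper both stages are replaced by one linear system. Once states are numbered, the transition table becomes a function of a single integer, and that integer depends linearly on the label and on the states of the children. It is then enough to interpolate the table. The ingredients have a history. Interpolation by steep shifted sigmoids is standard for feedforward networks (Sontag, 1992; Huang & Babri, 1998). The use of exact interpolation in place of error bounds, for automata on sequences, is due to Siegelmann (1996). Positional codes in networks for trees appear in Hammer (2000). What we add is the remark that, when the whole table is interpolated at once, no threshold circuit has to be built and one unit per transition still suffices.

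For the negative result, Sperduti embeds NTs in cascade-correlation networks and cites the analysis of the latter by Giles et al. (1995) and Kremer (1996); see also Ring (1998). From these works we take the use of monotonicity, and from Kremer the test of parity on a periodic input. Their proofs follow the long-run behavior of each unit in turn, as do those of Knorozova and Ronca (2024a, b) for positive self-weights. With sigmoids, this means studying a unit whose input settles only in the limit. We avoid that step by restarting the network from a limit point, where the earlier units are exactly at rest.

Sections 2 to 5 fix the notation for trees, neurons, networks and automata. The simulation theorem is proved in Section 6 and the limitations in Section 7. Section 8 concludes.

## 2. PRELIMINARIES

Trees are finite and ordered, and a node has at most $n$ children. The label $l(x)$ of a node $x$ belongs to an alphabet $\Sigma\subseteq\{0,1\}^N$. The $j$th child of $x$ is written $x_j$, and it is called *void* if $x$ has fewer than $j$ children.

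The activation function $f$ of a network is either the *step function*, equal to 1 on $[0,\infty)$ and to 0 elsewhere, or a *sigmoid*. By a sigmoid we mean any continuous nondecreasing function with limit 0 at $-\infty$ and limit 1 at $+\infty$. Weights are real numbers.

## 3. GENERALIZED RECURSIVE NEURONS

A layer of $k$ generalized recursive neurons assigns to each node $x$ the vector

$$o(x)=f\Big(\theta+W\,l(x)+\sum_{j=1}^{n}\hat W_j\,o(x_j)\Big)\in\mathbb R^k. \tag{1}$$

Here $f$ acts componentwise, $\theta\in\mathbb R^k$, $W\in\mathbb R^{k\times N}$ and $\hat W_j\in\mathbb R^{k\times k}$. For a void child, $o(x_j)=0$.

## 4. NEURAL NETWORKS FOR STRUCTURES

We recall the three models of Sperduti (1997). In each of them, the output at a node $x$ is a function $Y(o(x))$ of a hidden vector. The output for a tree is the output at its root.

### 4.1. Elman-style Networks

The hidden vector is given by eqn (1), and there is one standard output unit,

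$$Y(z)=f(d\cdot z+d_0). \tag{2}$$

The original model also has input bits that flag void children. We do not need them and give them weight zero.

### 4.2. Cascade-Correlation Networks

The output is again given by eqn (2). The hidden units are ordered, and none of them receives input from a later one:

$$o_i(x)=f\Big(\theta_i+w_i\cdot l(x)+\sum_{j=1}^{n}\sum_{r\le i}\hat w_{irj}\,o_r(x_j)+\sum_{r<i}\bar w_{ir}\,o_r(x)\Big). \tag{3}$$

### 4.3. Neural Trees

An NT is a finite decision tree in which each test is made by a generalized recursive neuron with the step function. Its $k$ neurons therefore satisfy eqn (3) with no connections between distinct units, and its decision is some function $Y:\{0,1\}^k\to\{0,1\}$ of their outputs.

## 5. TREE AUTOMATA

An FRA has a set of states $Q=\{1,\dots,m\}$, some of which are final. Each label has one or more permitted ranks. A *transition* is a tuple $(q_1,\dots,q_n,l)$ in which, for some rank $r$ of the label $l$, the entries $q_1,\dots,q_r$ are states and $q_{r+1},\dots,q_n$ are 0. The FRA assigns a resulting state to each transition.

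The state $q(x)$ of a node is the result of the transition $(q(x_1),\dots,q(x_n),l(x))$, where $q(x_j)=0$ for a void child. This rule covers the leaves, and it includes the convention that all leaves receive the same initial state. A tree is accepted when the state of its root is final.

A network *simulates* an FRA if there are numbers $y_-<y_+$ such that its output is at least $y_+$ on accepted trees and at most $y_-$ on rejected ones. Separated high and low ranges are the usual way to read a sigmoid output (Carrasco et al., 2000), and for binary outputs the separation is automatic. Theorem 6.1 gives more than this definition asks, and Section 7.1 discusses outputs with no separation.

Our running example is the *parity automaton* $P$, for which $n=N=1$. Its inputs are chains with labels 0 and 1, ending in a leaf labeled 0. A node has state 1 if the number of ones at or below it is even, and state 2 otherwise. Only state 2 is final.

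## 6. COMPUTATIONAL POWER OF ELMAN-STYLE NETWORKS

**THEOREM 6.1.** *Let $f$ be the step function or any sigmoid. Every FRA is simulated by an Elman-style network with one hidden unit per transition, in which $q(x)=c\cdot o(x)$ for a fixed vector $c$ and all nodes $x$. Moreover, the output unit can be made to return any prescribed bit for each transition, exactly for the step function and to any given accuracy for a sigmoid.*

*Proof.* Read each transition as a numeral in base $B=m+1$:

$$t=\sum_{j=1}^{n}B^{j-1}q_j+\sum_{i=1}^{N}B^{n+i-1}l_i. \tag{4}$$

Distinct transitions give distinct integers, so we identify a transition with its integer $t$. We write $\delta_t$ for its resulting state. Consider the square matrix

$$M_{tu}=f\big(H(t-u+\tfrac12)\big),$$

where $t$ and $u$ run over the transitions in increasing order. As $H\to+\infty$, the entry $M_{tu}$ tends to 1 if $u\le t$ and to 0 otherwise. The limit is triangular with unit diagonal, so $\det M\to1$. Fix $H$ such that $M$ is invertible, and put $c=M^{-1}\delta$.

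For each transition $u$, take the hidden unit

$$o_u(x)=f\Big(H\Big[\sum_{j=1}^{n}B^{j-1}\,c\cdot o(x_j)+\sum_{i=1}^{N}B^{n+i-1}l_i(x)-u+\tfrac12\Big]\Big). \tag{5}$$

These units form a layer of type (1). We show by induction from the leaves that, if $t$ is the transition used at $x$, then $o(x)$ is row $t$ of $M$ and $c\cdot o(x)=q(x)$. We have $c\cdot o(x_j)=q(x_j)$ for every $j$, either by induction or because the child is void and both sides are 0. By eqn (4), the square bracket in eqn (5) then equals $t-u+\frac12$. Hence $o_u(x)=M_{tu}$, and

$$c\cdot o(x)=(Mc)_t=\delta_t=q(x).$$

Finally, let $v_t=1$ if the bit prescribed for $t$ is 1, and $v_t=-1$ otherwise. Take $d=LM^{-1}v$ and $d_0=0$, with $L>0$. The output at $x$ is then $f(Lv_t)$. This is the prescribed bit for the step function, and it tends to that bit as $L\to\infty$ for a sigmoid. To simulate the FRA, prescribe 1 exactly when $\delta_t$ is final. □

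For example, the transitions of $P$ are $0,1,2,4,5$, with $\delta=(1,1,2,2,1)$. For the step function, $M$ forms partial sums, so $c=(1,0,1,0,-1)$ lists the successive differences of $\delta$.

The proof uses nothing about $f$ except its two limits. If these are $\alpha$ and $\beta$ instead of 0 and 1, subtracting consecutive rows shows that $\det M\to\beta(\beta-\alpha)^{k-1}$, where $k$ is the number of transitions. The same construction therefore works for $\tanh$, with output levels $\pm1$.

## 7. COMPUTATIONAL POWER OF CASCADE-CORRELATION NETWORKS AND NEURAL TREES

Both remaining models fail on the two-state automaton $P$.

**THEOREM 7.1.** *No cascade-correlation network, with step or sigmoid units, simulates $P$. Neither does any NT.*

*Proof.* In both models the hidden units obey eqn (3). Let $\Phi_a(z)$ be the hidden vector at a node with label $a$ whose only child has hidden vector $z$. By induction on $i$, its $i$th coordinate has the form

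$$f\big(\lambda_i z_i+b_{a,i}(z_1,\dots,z_{i-1})\big),$$

where $\lambda_i=\hat w_{ii1}$ does not depend on $a$. As functions of $z_i$, these expressions for $a=0$ and $a=1$ are both nondecreasing or both nonincreasing. Thus $G=\Phi_0\circ\Phi_1$ has the following property:

$$G_i(z)\ \text{depends only on } z_1,\dots,z_i\ \text{and is nondecreasing in } z_i. \tag{6}$$

Let $T_0$ be a leaf labeled 0. Obtain $T_{s+1}$ from $T_s$ by placing on top of it a node labeled 1 and then a node labeled 0. The hidden vectors $z^{(s)}$ at the roots satisfy $z^{(s+1)}=G(z^{(s)})$, and $P$ alternately rejects and accepts these chains. If the network simulates $P$, then

$$|Y(G(z))-Y(z)|\ge y_+-y_->0 \tag{7}$$

for every $z=z^{(s)}$.

Let $C\subseteq[0,1]^k$ be the closure of $\{z^{(s)}:s\ge0\}$. The maps $G$ and $Y$ are continuous on this compact set (for step units, because $C$ is finite). Hence $G(C)\subseteq C$, and (7) holds throughout $C$. In particular, $G(p)\ne p$ for all $p\in C$.

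Choose $p\in C$ so that the first coordinate in which $G(p)$ differs from $p$ has the largest possible index $i$. By (6), the points $p,G(p),G^2(p),\dots$ share their first $i-1$ coordinates. Their $i$th coordinates are therefore the iterates of a single nondecreasing function, so they form a bounded monotone sequence and converge. Consequently the first $i$ coordinates of $G^{s+1}(p)-G^s(p)$ tend to zero. If $p'\in C$ is the limit of a subsequence of $G^s(p)$, then $G(p')$ and $p'$ agree in their first $i$ coordinates. Since $G(p')\ne p'$, this contradicts the choice of $p$. □

Only chains were used, so the result also applies to sequences.

**COROLLARY 7.2.** *Neither a recurrent cascade-correlation network nor an NT for sequences simulates the two-state parity machine.*

### 7.1. Outputs Without Separation

The proofs of the announced results are now complete. One might still ask whether a sigmoid cascade could succeed with outputs that come arbitrarily close to the acceptance threshold. For the usual sigmoids it cannot. This supplement is the only place where we rely on outside theorems, and nothing above depends on it.

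Call a set or function *definable* if it is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. This structure is o-minimal (Wilkie, 1996). By cell decomposition (van den Dries, 1998, Chapter 3), every definable subset of $\mathbb R^i$ is therefore a finite union of sets of the forms

$$\{(z,w):z\in S,\ w=g(z)\}\qquad\text{and}\qquad\{(z,w):z\in S,\ g(z)<w<h(z)\}.$$

Here $S\subseteq\mathbb R^{i-1}$, $g$ and $h$ are definable, and the second form allows $g=-\infty$ and $h=+\infty$. Each such set is a difference of two definable sets that are *upward closed*, that is, closed under increasing the last coordinate.

**THEOREM 7.3.** *If $f$ is the logistic function or $\tanh$, no cascade-correlation network accepts the language of $P$ by comparing its output with a threshold.*

*Proof.* Keep $G$ and $z^{(s)}$ from the previous proof, and note that $G$ and $Y$ are definable. Let $\pi_i$ be the projection on the first $i$ coordinates. We claim that, for each definable $D\subseteq\mathbb R^i$, the truth value of "$\pi_i z^{(s)}\in D$" is eventually constant in $s$. The theorem follows by taking for $D\subseteq\mathbb R^k$ the set of hidden vectors that lead to acceptance.

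We use induction on $i$, the case $i=0$ being trivial. The claim is preserved by finite unions and differences, so we may assume that $D$ is upward closed. By (6), $G$ induces a map on $\mathbb R^i$, and the preimage $D'$ of $D$ under this map is definable and upward closed. For each $z\in\mathbb R^{i-1}$, the sections $D_z$ and $D'_z$ are upward closed subsets of $\mathbb R$, so one contains the other.

The set $E=\{z:D_z\subseteq D'_z\}$ is definable. By induction, $\pi_{i-1}z^{(s)}$ eventually stays inside $E$ or eventually stays outside it. From then on, $\pi_i z^{(s)}$ can never leave $D$ in the first case, and can never enter $D$ in the second. This proves the claim. □

This induction is a discrete analog of the Rolle argument for Pfaffian functions (Khovanskii, 1991).

## 8. CONCLUSIONS

Elman-style networks simulate every FRA because a finite table can be interpolated by shifted copies of the activation function, and the coefficients can be absorbed into the recursive weights. Cascade-correlation networks and NTs fail on parity because two consecutive updates are triangular and nondecreasing along the diagonal, which forces a fixed point in the closure of each orbit.

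Our network has one hidden unit per transition, like Sperduti's, and it reproduces the states exactly even with sigmoids. Its weights are in general much larger than the unit weights of his threshold network, and we have not considered perturbations of them. When small weights matter, the constructions of Carrasco and Forcada (2001) remain preferable.
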